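# Attainable perturbations of chance constraints

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* Primary 90C15, Secondary 90C31, 60E05.

*Key words:* chance constraints, level sets of distribution functions, r-concave measures, inverse stability.

**Abstract**

It is asked which deformations of a joint chance constraint with $s\ge3$ random right-hand sides can be produced by changing the distribution slightly in the Kolmogorov distance. Near a boundary point where the original distribution function is smooth and the density is positive, the critical number of derivatives is shown to be $s-1$. Every deformation that is small in $C^{s-1}$ is produced by a nearby distribution. For $1\le\sigma<s-1$, a small deformation that is Baire typical in the $C^\sigma$-closure of the smooth ones is produced by no distribution at all. For $r$-concave perturbations ($r\le0$) of a nondegenerate normal distribution, the critical number is $s+1$. Examples show that the obstruction affects convex sets when $s\ge4$.

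## 1 Introduction

A stochastic program with a joint chance constraint and random right-hand side can be written as

$$\min\{g(x)\mid x\in X,\ h(x)\in Z(\mu)\},\qquad Z(\mu)=\{y\in\mathbb R^s\mid F_\mu(y)\ge p\}.\tag{1}$$

Here $p\in(0,1)$ is fixed, $\mu$ belongs to the set $\mathcal P(\mathbb R^s)$ of Borel probability measures, and $F_\mu$ is its distribution function. Since $\mu$ is seldom known exactly, one compares (1) with the programs belonging to measures $\nu$ for which $d_K(\mu,\nu)=\|F_\mu-F_\nu\|_\infty$ is small.

The effect of such a change on optimal values and solutions is studied in [5], [6], [9]. In particular, Henrion and Römisch [5] obtain Hölder stability of solution sets for $r$-concave $\mu$, with rate $1/2$ in the linear-quadratic case. To show that this rate is sharp, they replace an arc of a planar level curve by a chord and construct a nearby measure that has the new level curve ([5], Example 2.10). They point out that this takes much more work than a deterministic counterexample would.

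We ask whether that difficulty reflects a real restriction. *Is every small deformation of $Z(\mu)$ of the form $Z(\nu)$ with $\nu$ close to $\mu$?* In other words, are the perturbations of a chance constraint as rich as those of a deterministic monotone constraint?

Our main result (Theorem 2.6) answers this near boundary points where $F_\mu$ is smooth and the density is positive. If $s\ge3$ and "small" refers to the norm of $C^\sigma$, $\sigma\ge1$, the answer is affirmative exactly for $\sigma\ge s-1$. If $\mu$ is nondegenerate normal and $\nu$ has to be $r$-concave for a given $r\le0$, it is affirmative exactly for $\sigma\ge s+1$.

The reason is that level sets of distribution functions have a hidden smoothness which grows with the dimension. Theorem 2.5 establishes it for strictly sloped boundaries described by two smooth functions of the coordinates. For two linear functions in general position, it gives a necessary and sufficient condition. For instance, the convex set

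$$\{y\mid y_1+y_2+\dots+y_s\ge|y_1+2y_2+\dots+sy_s|^3\}$$

agrees near the origin with some $Z(\nu)$ if and only if $s\le5$.

The sets $Z(\nu)$ also appear in the theory of $p$-efficient points [8] and of multivariate quantiles (e.g. [4]). The closest earlier link between dimension and smoothness known to us is due to McNeil and Nešlehová [7]: the generator of an $s$-variate Archimedean copula is $s$-monotone, hence $s-2$ times differentiable. There the form of the whole distribution function is prescribed. Here only a piece of one level set is prescribed, and the measure may be discrete or singular. The counting argument in Lemma 2.3 is a variable-coefficient version of the one that gives the smoothness of box splines and truncated powers [1].

We do not attempt to describe all sets $Z(\nu)$. Facts about distribution functions and $r$-concave measures are collected in Appendix A.

## 2 Inverse stability

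We write $y=(y',y_s)$ and $\mathbf 1=(1,\dots,1)$. Vector inequalities, including strict ones, hold componentwise. For $I\subseteq\{1,\dots,s\}$ we call $\partial_I=\prod_{i\in I}\partial_i$ a *mixed derivative*, so no variable is repeated. Smooth means $C^\infty$, and $c,C$ denote positive constants that may change from line to line.

The original measure is assumed to satisfy the following condition at some point $\bar y$.

**(S)** $F_\mu(\bar y)=p$, the function $F_\mu$ is smooth near $\bar y$, and the density $f=\partial_1\cdots\partial_sF_\mu$ is positive at $\bar y$.

Then all $\partial_jF_\mu$ are positive near $\bar y$. Hence $Z(\mu)$ is locally the epigraph of a smooth function $\psi(y')$ with $n_j:=-\partial_j\psi(\bar y')>0$. We fix a compact box $Q=D\times J$, centred at $\bar y$, such that these smoothness and positivity properties hold near $Q$ and

$$\psi(D)\subset\operatorname{int}J,\qquad|\partial_j\psi+n_j|\le n_j/(8s)\quad\text{on }D\quad(j<s).\tag{2}$$

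For a small continuous function $w$ on $\mathbb R^{s-1}$ that vanishes outside $D$, put

$$Z_w=(Z(\mu)\setminus Q)\cup\{y\in Q\mid y_s\ge\psi(y')+w(y')\},$$

$$\kappa(w)=\inf\{d_K(\mu,\nu)\mid\nu\in\mathcal P(\mathbb R^s),\ Z(\nu)=Z_w\},$$

where $\inf\emptyset=\infty$. Let $\kappa_r(w)$ be the same infimum over $r$-concave $\nu$. If $Z(\nu)=Z_w$, then $F_\nu\ge p$ on the graph of $\psi+w$ and $F_\nu<p$ below it. Therefore

$$\kappa_r(w)\ge\kappa(w)\ge\Delta(w):=\max_{y'\in D}|F_\mu(y',\psi(y')+w(y'))-p|,$$

and $c\|w\|_\infty\le\Delta(w)\le C\|w\|_\infty$. With enough derivatives, this lower bound is attained.

**Proposition 2.1** *Let $s\ge2$ and assume (S).*

*a) If $w$ is sufficiently small in $W^{s-1,\infty}$, then $\kappa(w)=\Delta(w)$.*

*b) Suppose also that $\mu$ is log-concave and that the Hessian of $\log f$ is negative definite on $Q$. If $w$ is sufficiently small in $C^{s+1}$, then $\kappa_r(w)=\Delta(w)$ for all $r\in[-\infty,0]$.*

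**Proof:** Take $\chi\in C_c^\infty(\operatorname{int}J)$ with $0\le\chi\le1$ and $\chi=1$ near $\psi(D)$. Put

$$G(y')=p-F_\mu(y',\psi+w)=-w\int_0^1\partial_sF_\mu(y',\psi+tw)\,dt$$

on $D$, and $G=0$ elsewhere. The function $H(y)=G(y')\chi(y_s)$ vanishes outside $\operatorname{int}Q$. Its derivative $q=\partial_1\cdots\partial_sH$ satisfies $\int q=0$ and $\|q\|_\infty\le C\|w\|_{W^{s-1,\infty}}$.

For small $w$, therefore, $\nu=\mu+q\,dy$ is a probability measure with positive density on $Q$, and $F_\nu=F_\mu+H$. In $\operatorname{int}Q$, the function $F_\nu$ increases strictly in $y_s$ and equals $p$ on the graph of $\psi+w$. Thus $Z(\nu)=Z_w$ and $d_K(\mu,\nu)=\Delta(w)$.

In case b) we have $\|q\|_{C^2}\le C\|w\|_{C^{s+1}}$. So $\log(f+q)$ is concave near $Q$, while the density is unchanged outside $Q$. Hence $\nu$ is log-concave. □

**Example 2.2** Let $\mu$ be uniform on $[0,1]^2$, $p=1/4$ and $\bar y=(1/2,1/2)$. Adding the constraint $y_1+y_2\ge1+\varepsilon$ corresponds to $w(t)=(1+\varepsilon-t-1/(4t))_+$ on $D$. Here $\|w\|_\infty=\varepsilon$ and $\|w'\|_\infty=O(\sqrt\varepsilon)$, so $\kappa(w)=O(\varepsilon)$. The minimizers of $y_1+y_2$ on $Z_w$ form a segment whose length is of order $\sqrt\varepsilon$. This is the effect found in Example 2.10 of [5].

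To see that no other construction can do with fewer derivatives, we consider sets that depend on two aggregated variables. From now on $s\ge3$. Let $W\subseteq\mathbb R^s$ be open and convex, let $\pi=(\ell,\phi):W\to\mathbb R^2$ be smooth, and let $\theta:\mathbb R\to\mathbb R$ be Lipschitz. Put

$$\rho(y)=\phi(y)-\theta(\ell(y))\qquad(y\in W).$$

We impose two conditions, with an integer $k$, $2\le k\le s-1$, and a constant $\gamma>0$.

**(A1)** At each $y\in W$, every nontrivial linear combination of $\nabla\ell(y)$ and $\nabla\phi(y)$ has at least $k$ nonzero components.

**(A2)** $\rho(y+te_j)\ge\rho(y)+\gamma t$ for all $j$ and $t\ge0$ with $y,\ y+te_j\in W$.

The case $k=s-1$ is that of *general position*: any two columns of the Jacobian $D\pi$ are independent.

By (A1), $\pi$ is a submersion. A *chart* is a smooth diffeomorphism $Y$ from a product $N\times U\subseteq\mathbb R^2\times\mathbb R^{s-2}$ of open convex sets onto an open subset of $W$, with $\pi(Y(z,\zeta))=z$. For $q\in C_c(W)$, let $\pi_*q$ be the continuous density of the image of $q\,dy$ under $\pi$. If $q$ is supported in the range of a chart, then

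$$\pi_*q(z)=\int_Uq(Y(z,\zeta))\,|\det DY(z,\zeta)|\,d\zeta.\tag{3}$$

Thus $\pi_*$ integrates over the fibres of $\pi$. The next lemma shows that this smooths all distribution functions uniformly.

**Lemma 2.3** *Assume (A1), (A2), and let $\beta\in C_c^\infty(W)$. There is a constant $C$, depending only on $\pi,\beta,\gamma$, with the following property. If $F$ is the distribution function of a mollified probability measure and $M=\pi_*(\beta(F-p))$, then*

$$\|D^\alpha M\|_\infty\le C\quad(|\alpha|\le k-1),\qquad\int_{\mathbb R}|D^\alpha M(t,\theta(t))|\,dt\le C\quad(|\alpha|\le k).$$

**Proof:** Put $F_\emptyset=F-p$, and $F_I=\partial_IF$ for $I\ne\emptyset$. Let $f_I$ be the marginal density of the coordinates in $I$, with $f_\emptyset=1$. Then

$$|F_I(y)|\le f_I(y_I).\tag{4}$$

Let $|I|\le k-1$. By (A1), the matrix $A$ obtained from $D\pi$ by setting the columns in $I$ to zero has rank two. For $e\in\mathbb R^2$, the smooth vector field $V=A^T(AA^T)^{-1}e$ satisfies $D\pi\,V=e$, and $V_i=0$ for $i\in I$. Integration by parts against functions of $\pi$ gives

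$$\partial_e\pi_*(\beta F_I)=\pi_*\big(F_I\operatorname{div}(\beta V)\big)+\sum_{j\notin I}\pi_*\big(\beta V_jF_{I\cup\{j\}}\big).$$

Only mixed derivatives occur on the right. By induction,

$$D^\alpha M=\sum_{|I|\le|\alpha|}\pi_*(\beta_{\alpha,I}F_I)\qquad(|\alpha|\le k),\tag{5}$$

where the $\beta_{\alpha,I}\in C_c^\infty(W)$ are supported in $\operatorname{supp}\beta$ and do not depend on $F$.

If $|I|\le k-1$, then near each point two columns of $D\pi$ outside $I$ are independent. The other $s-2$ coordinates include $y_I$ and can serve as $\zeta$ in a chart. Since $f_I$ is a probability density, a partition of unity, (3) and (4) yield the first estimate.

Now let $|I|\le k$ and $q=|\beta_{\alpha,I}F_I|$. Then

$$\int\pi_*q(t,\theta(t))\,dt=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_{\{0\le\rho\le\varepsilon\}}q\,dy.$$

Since $k<s$, there is an index $j\notin I$. By (A2), each line parallel to $e_j$ meets $\{0\le\rho\le\varepsilon\}$ in a set of length at most $\varepsilon/\gamma$. Integrating first in $y_j$ and using (4), we obtain the second estimate. □

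For a bounded open interval $T$ and $j\ge1$, let $BV^j(T)$ consist of the functions whose $j$-th distributional derivative is a finite signed measure. This class is closed under products, and under reciprocals of functions bounded away from zero. Its bi-Lipschitz members can be composed and inverted without loss of regularity.

Let $\mathcal F_K(W)$ be the class of continuous $F:W\to[0,1]$ with continuous positive mixed derivatives such that, for each $I\ne\emptyset$, the function $(\partial_IF)^{-1/|I|}$ is convex with values in $[1/K,K]$. Lemma A.2 relates this class to $r$-concave measures.

The hypotheses of the next proposition are chosen so that they survive limits of measures.

**Proposition 2.4** *Assume (A1), (A2). Let $Y$ be a chart with $\bar z=(\bar t,\theta(\bar t))\in N$, and put $R=Y(\{\bar z\}\times U)$.*

*a) Let $a\in\mathbb R^s$ satisfy $\inf_{y\in R}y_j<a_j$ for all $j$. Suppose that some $\nu\in\mathcal P(\mathbb R^s)$ satisfies*

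$$F_\nu\ge p\ \text{ on }\{\rho>0\},\qquad F_\nu\le p\ \text{ on }\{\rho<0\},\qquad\nu(\{\xi<a\})<p.\tag{6}$$

*Then $\theta\in BV^k$ near $\bar t$.*

*b) If some $F\in\mathcal F_K(W)$ equals $p$ on $\{\rho=0\}$, then $\theta\in BV^{k+2}$ near $\bar t$.*

**Proof:** a) Let $F_n$ be the distribution functions of $\nu*\eta_n$, where $\eta_n$ are mollifiers with supports shrinking to the origin.

*Step 1.* The function $F_\nu$ is continuous outside countably many hyperplanes $\{y_j=\mathrm{const}\}$. Since $k\ge2$, no coordinate has a critical point on a fibre of $\pi$. So these hyperplanes meet each fibre in a null set. At a continuity point $y$ with $\rho(y)=0$, conditions (A2) and (6) give $F_\nu(y)=\nu(\{\xi<y\})=p$. By dominated convergence,

$$\pi_*\big(q(F_n-p)\big)(t,\theta(t))\to0\qquad\text{for all }t\text{ and all }q\in C_c(W).\tag{7}$$

*Step 2.* We find a function $\beta\ge0$ in $C_c^\infty(W)$ and a neighbourhood $N_1$ of $\bar z$ such that, for large $n$,

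$$\pi_*\Big(\beta\sum_i\partial_iF_n\Big)\ge c>0\quad\text{on }N_1.\tag{8}$$

Take a continuity point $y^0=Y(\bar z,\zeta^0)$. Since $\nu(\{\xi<y^0\})>\nu(\{\xi<a\})$, there are an index $j$ and a compact set

$$B\subseteq\{\xi\mid\xi<y^0,\ \xi_j\ge a_j\}\qquad\text{with }\nu(B)>0.$$

Choose $y^1=Y(\bar z,\zeta^1)$ with $y^1_j<a_j$. Let $G_n$ be the distribution function of $(\nu|_B)*\eta_n$. Then $0\le\partial_iG_n\le\partial_iF_n$. For large $n$, we have $G_n=\nu(B)$ on a fixed neighbourhood of $y^0$, and $G_n=0$ on a fixed neighbourhood of $y^1$.

Hence there are a closed ball $U_0$ around $0$ and a compact neighbourhood $N_1\subset N$ of $\bar z$ such that $U_1=[\zeta^0,\zeta^1]+U_0$ lies in $U$ and

$$G_n(Y(z,\zeta^0+v))-G_n(Y(z,\zeta^1+v))=\nu(B)\qquad(z\in N_1,\ v\in U_0).$$

Integration along the segments and then over $v$ gives

$$\nu(B)\operatorname{vol}U_0\le|\zeta^0-\zeta^1|\int_{U_1}|\nabla_\zeta(G_n\circ Y)(z,\zeta)|\,d\zeta.$$

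By (3), any $\beta\ge0$ that equals one on $Y(N_1\times U_1)$ satisfies (8).

*Step 3.* Define $\mathbb R^2$-valued functions

$$M_n=\pi_*\big(\beta(F_n-p)\,D\pi\,\mathbf 1\big),\qquad m^n_\alpha(t)=D^\alpha M_n(t,\theta(t)).$$

Almost everywhere, $(m^n_\alpha)'=m^n_{\alpha+(1,0)}+\theta'm^n_{\alpha+(0,1)}$. By Lemma 2.3, the $m^n_\alpha$ with $|\alpha|\le k-1$ are uniformly bounded and have uniformly bounded variation. By Helly's theorem, a subsequence converges pointwise to functions $m_\alpha$ of bounded variation. These satisfy, in the sense of distributions,

$$m_\alpha'=m_{\alpha+(1,0)}+\theta'm_{\alpha+(0,1)}\qquad(|\alpha|\le k-2).\tag{9}$$

By (7) we have $m_{(0,0)}=0$, and so $m_{(1,0)}=-\theta'm_{(0,1)}$ almost everywhere. Integration by parts gives

$$\operatorname{div}M_n=\pi_*\Big(\beta\sum_i\partial_iF_n\Big)+\pi_*\Big((F_n-p)\sum_i\partial_i\beta\Big).$$

Let $T$ be an interval around $\bar t$ on which $(t,\theta(t))\in N_1$. Then (7) and (8) imply $|m_{(1,0)}|+|m_{(0,1)}|\ge c$ on $T$. Consequently, almost everywhere on $T$,

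$$|m_{(0,1)}|\ge\frac c{1+\|\theta'\|_\infty},\qquad\theta'=-\frac{\langle m_{(1,0)},m_{(0,1)}\rangle}{|m_{(0,1)}|^2}.\tag{10}$$

We claim that, for $j=1,\dots,k-1$, one has $m_\alpha\in BV^j(T)$ whenever $|\alpha|\le k-j$. This is known for $j=1$. If it holds for $j$, then (10) gives $\theta'\in BV^j(T)$. If moreover $j\le k-2$, then (9) gives the claim for $j+1$. The case $j=k-1$ yields $\theta\in BV^k(T)$.

b) Take $\beta\ge0$ supported in the range of $Y$ and positive at some point of $R$. Define $M$ and $m_\alpha$ as in Step 3, with $F$ in place of $F_n$. The proof of (5) uses only mixed derivatives, so it applies to $F$. Thus $M\in C^k$, and (9) holds for $|\alpha|\le k-1$. Also $m_{(0,0)}=0$ and $\operatorname{div}M(\bar z)>0$, so (10) holds near $\bar t$.

For $I\ne\emptyset$, the function $\partial_IF$ is a smooth decreasing function of a convex function. It is therefore locally Lipschitz and semiconcave, that is, locally the sum of a concave and a quadratic function. So is $F$, which is locally of class $C^{1,1}$. These two properties are preserved by composition with $C^{1,1}$ maps, by multiplication with nonnegative smooth functions, and by the integration in (3).

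Write each coefficient in (5) as a difference of nonnegative test functions. It follows that, for $|\alpha|\le k$, the components of $D^\alpha M$ are differences of Lipschitz semiconcave functions near $\bar z$. Now (10) first shows that $\theta\in C^{1,1}$ near $\bar t$. Composing with $t\mapsto(t,\theta(t))$, we then get $m_\alpha\in BV^2$ near $\bar t$ for $|\alpha|\le k$.

The induction of Step 3 gives $m_\alpha\in BV^j$ for $|\alpha|\le k+2-j$ and $j=2,\dots,k+1$. Hence $\theta'\in BV^{k+1}$. □

We can now state the regularity theorem for level sets.

**Theorem 2.5** *Assume (A1), (A2), let $\rho(\hat y)=0$, and put $\bar t=\ell(\hat y)$.*

*a) If $\{\rho\ge0\}$ agrees near $\hat y$ with $Z(\nu)$ for some $\nu\in\mathcal P(\mathbb R^s)$, then $\theta\in BV^k$ near $\bar t$.*

*b) If, in addition, $\nu$ is $r$-concave for some $r\ge-\infty$ and $\hat y$ is interior to its support, then $\theta\in BV^{k+2}$ near $\bar t$.*

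*c) Let $\ell,\phi$ be linear and in general position. Then $\{\rho\ge0\}$ agrees near $\hat y$ with some $Z(\nu)$ if and only if $\theta\in BV^{s-1}$ near $\bar t$.*

**Proof:** For a) and b), shrink $W$ so that the two sets agree in $W$, and take a chart around $\hat y$. No coordinate has a critical point on $R$, so $\inf_Ry_j<\hat y_j$ for all $j$. For small $\tau>0$, the point $a=\hat y-\tau\mathbf 1$ satisfies $\inf_Ry_j<a_j$ for all $j$, and $F_\nu(a)<p$. So Proposition 2.4 a) gives a). After shrinking $W$ again, Lemma A.2 and Proposition 2.4 b) give b).

It remains to prove sufficiency in c). Here $k=s-1$, and we may assume $\hat y=0$. By (A2), the columns $c_j$ of $D\pi$ lie in an open half-plane. Number them counterclockwise and put

$$u(y)=\det(c_1,\pi(y))=\sum_ju_jy_j,\qquad v(y)=\det(c_2,\pi(y))=\sum_jv_jy_j.$$

The coefficients have the signs

$$u_1=0,\quad u_j>0\ \ (j\ge2),\qquad v_1<0,\quad v_2=0,\quad v_j>0\ \ (j\ge3).\tag{11}$$

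The function $\rho$ depends only on $(u,v)$. By (A2) for $j=1,2$, the set $\{\rho\ge0\}$ is locally $\{u\ge\vartheta(v)\}$, where $\vartheta$ is increasing and bi-Lipschitz and $\vartheta(0)=0$. Along the boundary, $u$ and $v$ are linear combinations of $t$ and $\theta(t)$, and they are bi-Lipschitz in $t$. Hence $\vartheta\in BV^k$. The normal $(u_j-\vartheta'v_j)_j$ is parallel to $\nabla\rho$ and has second component $u_2>0$. So (A2) gives

$$u_j-\vartheta'v_j\ge c>0\quad\text{almost everywhere, for all }j.\tag{12}$$

By the Jordan decomposition, $\log\vartheta'=b_2-b_1$, where $b_1^{(k-1)}$ and $b_2^{(k-1)}$ are mutually singular nonnegative measures. Define $A_1,A_2$ by

$$A_1(0)=A_2(0)=0,\qquad A_1'=\exp(b_1\circ\vartheta^{-1}),\qquad A_2'=\exp b_2.$$

Then $A_1\circ\vartheta=A_2$. Thus $\Phi=A_1(u)-A_2(v)$ satisfies $\{\Phi\ge0\}=\{\rho\ge0\}$ near $0$. We check that $\Phi$ meets condition (ii) of Lemma A.1.

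At least one of $b_1,b_2$ is continuous at $0$. So the essential cluster values of $A_2'(v)/A_1'(u)$ as $y\to0$ are among $\vartheta'(0\pm)$. By (12), $\partial_j\Phi\ge c>0$ near $0$.

The derivatives of $A_i$ up to order $k-1=s-2$ are bounded. If $k=2$, then $A_i'$ is nondecreasing. If $k\ge3$, the chain rule expresses $A_i^{(k-1)}$ as a positive Lipschitz function times a bounded nondecreasing function, plus a Lipschitz function. In both cases $A_i^{(k)}\ge-C$. By (11),

$$\partial_{\{2,\dots,s\}}\Phi=u_2\cdots u_s\,A_1^{(k)}(u)\ge-C,\qquad\partial_{\{1,3,\dots,s\}}\Phi=|v_1|v_3\cdots v_s\,A_2^{(k)}(v)\ge-C.$$

Every other $I$ with $|I|\ge s-1$ contains $1$ and $2$, so that $\partial_I\Phi=0$. Lemma A.1 completes the proof. □

We return to general deformations $w$. For $\sigma\ge1$, let $C^\sigma$ be the usual Hölder space, or the space of $\sigma$ times continuously differentiable functions if $\sigma$ is an integer. Let $E^\sigma$ be the closure of $C_c^\infty(\operatorname{int}D)$ in $C^\sigma$.

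**Theorem 2.6** *Let $s\ge3$ and assume (S). There is $\delta>0$ such that the following holds for each $\sigma\ge1$, with $O=\{w\in E^\sigma\mid\|w\|_{C^1}<\delta\}$.*

*a) If $\sigma<s-1$, then $\{w\in O\mid\kappa(w)<\delta\}$ is nowhere dense and $\{w\in O\mid\kappa(w)<\infty\}$ is meagre in $E^\sigma$.*

*b) If $\sigma<s+1$, then $\{w\in O\mid\kappa_{-\infty}(w)<\delta\}$ is nowhere dense in $E^\sigma$.*

*Consequently, $\kappa(w)\to0$ as $w\to0$ in $E^\sigma$ if and only if $\sigma\ge s-1$. For $\mu$ as in Proposition 2.1 b) and $r\in[-\infty,0]$, one has $\kappa_r(w)\to0$ as $w\to0$ in $E^\sigma$ if and only if $\sigma\ge s+1$.*

**Proof:** The last two assertions follow from a), b) and Proposition 2.1.

*Step 1: the geometry.* Let $D_0$ be the open box concentric with $D$ and of half its size, and let $W=D_0\times\operatorname{int}J$. Take $\chi_0\in C_c^\infty(\operatorname{int}D)$ equal to one on $D_0$. For smooth $w_0\in O$ put

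$$\ell(y)=\sum_{j<s}j\,n_j(y_j-\bar y_j),\qquad\phi(y)=y_s-\psi(y')-w_0(y').\tag{13}$$

Let $\delta<\min_jn_j/(8s)$, and let $\delta$ be less than the distance from $\psi(D)$ to $\partial J$. By (2), all $\partial_j\phi$ are bounded below by a positive constant. Moreover, the ratios $\partial_j\ell/\partial_j\phi$ differ by less than $1/2$ from $1,2,\dots,s-1,0$, respectively. Thus (A1) holds with $k=s-1$, and (A2) holds whenever $\theta$ has a sufficiently small Lipschitz constant.

The map $y\mapsto(\pi(y),y_1,\dots,y_{s-2})$ is a diffeomorphism of $W$ onto an open set. Fix an open ball $U$ around $(\bar y_1,\dots,\bar y_{s-2})$ such that

$$\Lambda=\{y'\mid\ell(y')=0,\ (y_1,\dots,y_{s-2})\in U\}$$

has its closure in $D_0$. For a small neighbourhood $N$ of $\bar z=(0,0)$, we obtain a chart whose fibre $R$ is the graph of $\psi+w_0$ over $\Lambda$.

For $w_0=0$, no coordinate has a critical point on $R$. So we can fix $\tau>0$ with $\inf_Ry_j<\bar y_j-2\tau$ for all $j$ and $a:=\bar y-\tau\mathbf 1\in W$. Require $\delta<\tau$. Then $\inf_Ry_j<a_j$ for every smooth $w_0\in O$, and $a\notin Z_w$ for every $w\in O$.

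*Step 2: a rough profile.* Let $d=s-1$ in case a) and $d=s+1$ in case b). Choose $\sigma'\in(\sigma,d)$ and take the Weierstrass series

$$\theta_0(t)=\sum_{i\ge1}2^{-i\sigma'}\sin(2^it).$$

It converges in $C^\sigma$. Hence $\theta_0$ is Lipschitz and $\chi_0\,\theta_0(\ell)\in E^\sigma$. For any test function $\chi$ with integral one, the rapid decay of its Fourier transform gives

$$\int\chi(t)\theta_0(t)\sin(2^it)\,dt=\tfrac12\,2^{-i\sigma'}+O(2^{-id}).$$

If $\theta_0$ were of class $BV^d$ near $\operatorname{supp}\chi$, then $d$ integrations by parts would bound the left side by $O(2^{-id})$. So $\theta_0$ is of class $BV^d$ on no interval.

*Step 3: proof of a).* Let $\mathcal A_n$ be the set of $w\in O$ for which some $\nu\in\mathcal P(\mathbb R^s)$ has the following properties:

- $F_\nu\ge p$ at the points of $W$ strictly above the graph of $\psi+w$;
- $F_\nu\le p$ at the points of $W$ strictly below it;
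- $\nu(\{\xi<a\})\le p-1/n$.

Every $w\in O$ with $\kappa(w)<\infty$ lies in some $\mathcal A_n$. If we also require $\delta<p-F_\mu(a)$, then all $w\in O$ with $\kappa(w)<\delta$ lie in a single $\mathcal A_n$. It suffices to show that $\mathcal A_n$ is closed in $O$ and has empty interior.

Let $w_i\in\mathcal A_n$ converge to $w\in O$, with corresponding measures $\nu_i$. Replacing $\nu_i$ by its image under the metric projection onto $Q$ preserves the three properties. So we may assume that $\nu_i\to\nu$ weakly. The portmanteau theorem gives $\nu(\{\xi<a\})\le p-1/n$ and

$$\limsup_iF_{\nu_i}(y)\le F_\nu(y)\le\liminf_iF_{\nu_i}(y+\varepsilon\mathbf 1)\qquad(\varepsilon>0).$$

Hence $w\in\mathcal A_n$.

If $\mathcal A_n$ had an interior point, it would have a smooth one, say $w_0$. For small $\varepsilon>0$, it would then contain $w_0+\varepsilon\chi_0\theta_0(\ell)$. Thus (6) would hold with the data (13) and $\theta=\varepsilon\theta_0$. Proposition 2.4 a) would give $\theta_0\in BV^{s-1}$ near $0$, contrary to Step 2.

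*Step 4: proof of b).* Choose a compact box $Q'$ with $Q\subset\operatorname{int}Q'$ and $f>0$ near $Q'$. In the outward orthant at each vertex of $Q'$, choose a small box of positive $\mu$-measure. If one point is picked from each of these $2^s$ boxes, the convex hull of the points contains $Q'$.

Let $\nu$ be quasi-concave with $d_K(\mu,\nu)<\delta$. The masses that $\mu$ and $\nu$ give to a half-open box differ by at most $2^s\delta$. For small $\delta$, therefore, $\nu$ gives each chosen box at least half of its $\mu$-mass. In particular, $\nu$ is not carried by a hyperplane, so it has a quasi-concave density (Appendix A). This density exceeds a fixed positive constant somewhere in each box, and hence everywhere on $Q'$. By Lemma A.2, $F_\nu\in\mathcal F_K(W)$ with $K$ independent of $\nu$.

The set in b) is thus contained in the set $\mathcal A$ of those $w\in O$ for which some $F\in\mathcal F_K(W)$ equals $p$ on the graph of $\psi+w$ over $D_0$. Uniformly bounded convex functions are locally equi-Lipschitz. So $\mathcal F_K(W)$ is compact for locally uniform convergence of the functions and their mixed derivatives, and $\mathcal A$ is closed in $O$. It has empty interior by the argument of Step 3, with Proposition 2.4 b) in place of a). □

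From dimension four on, the obstruction occurs among convex sets, under the strong convexity condition (iv) of Theorem 2.5 in [5].

**Corollary 2.7** *Let $s\ge4$ and assume (S). Let $\mu$ be $r$-concave for some $r\in(-\infty,0)$, with $F_\mu^r$ strongly convex near $Q$. Then there are sequences $w_n$ and $\tilde w_n$, tending to zero in $C^{s-2}$, such that all $Z_{w_n}$ and $Z_{\tilde w_n}$ are convex and*

*(i) the $w_n$ are smooth and $\inf_n\kappa(w_n)>0$;*

*(ii) no $Z_{\tilde w_n}$ is of the form $Z(\nu)$ with $\nu\in\mathcal P(\mathbb R^s)$.*

**Proof:** Differentiating $F_\mu^r(y',\psi(y'))=p^r$ twice shows that $\psi$ has a positive definite Hessian near $D$. The set $Z(\mu)$ is the epigraph of an extended real-valued convex function that agrees with $\psi$ near $D$. Adding a $C^2$-small function supported in $D$ preserves its convexity. Now apply Theorem 2.6 a) with $\sigma=s-2\ge2$. Density of the smooth functions gives (i), and Baire's theorem gives (ii). □

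The next example illustrates Theorem 2.5 and shows that the order in part a) is best possible for every $k$.

**Example 2.8** For $q>1$, consider the convex set

$$\Big\{y\ \Big|\ \sum_jy_j\ge\Big|\sum_jjy_j\Big|^q\Big\}.$$

Near the origin, (A1) holds with $k=s-1$, and (A2) holds as well. By Theorem 2.5 c), the set agrees there with some $Z(\nu)$ if and only if $q\ge s-2$ or $q$ is an even integer. By part b), if $\nu$ is $r$-concave with the origin interior to its support, then $q\ge s$ or $q$ is an even integer.

Next let $2\le k\le s-1$, $\ell=\sum_{j\le k}jy_j$, $\phi=\sum_jy_j$ and $\theta(t)=-t_+^{k-1}$ near $0$. Then (A1) and (A2) hold near the origin, and all mixed derivatives of $\rho$ are nonnegative. By Lemma A.1, $\{\rho\ge0\}$ agrees locally with some $Z(\nu)$, although $\theta\notin BV^{k+1}$.

The last example locates the transition explicitly for smooth ripples. It is verified in Appendix B.

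**Example 2.9** Assume (S), and take $\ell$ and $\chi_0$ from the proof of Theorem 2.6. Consider $w=\varepsilon\chi_0\sin(\lambda\ell)$. There are constants $c,C>0$ such that, whenever $\varepsilon>0$, $\lambda\ge1$ and $\varepsilon\lambda\le c$,

$$\kappa(w)\le C\varepsilon\quad\text{if }\varepsilon\lambda^{s-1}\le c,\qquad\qquad\kappa(w)\ge c\quad\text{if }\varepsilon\lambda^{s-1}\ge C.\tag{14}$$

So the shortest wavelength of such a ripple of height $\varepsilon$ that nearby measures can produce is of order $\varepsilon^{1/(s-1)}$.

For instance, let $\mu$ be uniform on $[0,1]^4$, let $\bar y=p^{1/4}\mathbf 1$, and take $\varepsilon=\lambda^{-5/2}$ with $\lambda\to\infty$. The sets $Z_w$ are eventually convex, and $w\to0$ in $C^2$. Nevertheless, any measures that generate them stay at a fixed distance from $\mu$.

## Appendix A: Distribution functions and r-concave measures

The first lemma constructs measures. Its second case uses the familiar device of composing with a steep exponential.

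**Lemma A.1** *Let $s\ge3$, and let $\Phi$ be continuous near $\hat y$. Suppose that its distributional derivatives satisfy one of the following conditions:*

*(i) $\partial_I\Phi\ge0$ for all $I\ne\emptyset$;*

*(ii) $\partial_j\Phi\ge c>0$ for all $j$, $|\partial_I\Phi|\le C$ for $1\le|I|\le s-2$, and $\partial_I\Phi\ge-C$ for $|I|\ge s-1$.*

*Then $\{\Phi\ge0\}$ agrees near $\hat y$ with $Z(\nu)$ for some $\nu\in\mathcal P(\mathbb R^s)$.*

**Proof:** Assume (i), and take a small box $[u,v]$ with $\hat y$ in its interior. If $\Phi$ is smooth, then on this box

$$\Phi(y)-\Phi(u)=\sum_{I\ne\emptyset}\int_{[u_I,y_I]}\partial_I\Phi(\xi_I,u_{I^c})\,d\xi_I.$$

The right side is the distribution function of a nonnegative measure $\omega$ on the box, of mass $\Phi(v)-\Phi(u)$. For continuous $\Phi$, mollification and weak compactness give such a measure whose distribution function is $\Phi-\Phi(u)$ in the interior of the box. For small $\varepsilon>0$, the probability measure

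$$\nu=\varepsilon\omega+(p+\varepsilon\Phi(u))\,\delta_u+(1-p-\varepsilon\Phi(v))\,\delta_v$$

satisfies $F_\nu=p+\varepsilon\Phi$ there.

Assume (ii). For smooth $\Phi$ and $L\ge1$,

$$\partial_Ie^{L\Phi}=e^{L\Phi}\sum_PL^{|P|}\prod_{I'\in P}\partial_{I'}\Phi,$$

where $P$ runs through the partitions of $I$. The partition into singletons contributes at least $(cL)^{|I|}$ to the sum. Every other partition contributes at least $-C'L^{|I|-1}$, because a block with at least $s-1$ elements can only be accompanied by a singleton. Hence $e^{L\Phi}-1$ satisfies (i) for some $L$ depending only on $c,C,s$. The bounds in (ii) survive mollification, so the same conclusion holds for general $\Phi$. □

Following Borell [2], a measure $\nu$ is called $r$-concave if

$$\nu(tB_1+(1-t)B_2)\ge\big(t\,\nu(B_1)^r+(1-t)\,\nu(B_2)^r\big)^{1/r}$$

for $0<t<1$ and all compact sets $B_1,B_2$ of positive measure. The cases $r=0$ (log-concave) and $r=-\infty$ (quasi-concave) are understood as limits. The condition weakens as $r$ decreases. We use three facts from [2], [3] (see also Chapter 4 of [8]).

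1. A measure with a log-concave density is log-concave. The converse holds for measures not carried by a hyperplane.
2. A quasi-concave probability measure on $\mathbb R^s$ that is not carried by a hyperplane has a density $f_\nu$ for which $f_\nu^{-1/s}$ is convex, with $+\infty$ allowed as a value.
3. If $q(y,x)^{-1/s}$ is jointly convex and $x\in\mathbb R^d$ with $d<s$, then $\big(\int q(y,x)\,dx\big)^{-1/(s-d)}$ is convex in $y$.

**Lemma A.2** *Let $Q\subset\operatorname{int}Q'$ be compact boxes, and let $c_0>0$. There is $K$ such that $F_\nu\in\mathcal F_K(\operatorname{int}Q)$ for every quasi-concave $\nu$ with density $f_\nu\ge c_0$ on $Q'$. In particular, the distribution function of a quasi-concave measure is of class $\mathcal F_K$, for some $K$, near each interior point of its support.*

**Proof:** For $I\ne\emptyset$ put

$$F_I(y)=\int_{\{\xi_{I^c}\le y_{I^c}\}}f_\nu(y_I,\xi_{I^c})\,d\xi_{I^c}.$$

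By facts 2 and 3, $V_I=F_I^{-1/|I|}$ is convex. On a fixed neighbourhood of $Q$, the bound $f_\nu\ge c_0$ gives $0\le V_I\le C$. Hence the $V_I$ are uniformly Lipschitz on a smaller neighbourhood. For $y\in Q$ and a fixed $\varepsilon>0$, it follows that

$$1\ge\int F_I(y_I+x,y_{I^c})\,dx\ge\int_{\{x\in\mathbb R^{|I|},\ |x|<\varepsilon\}}(V_I(y)+C|x|)^{-|I|}\,dx.$$

The last integral tends to infinity as $V_I(y)\to0$. So $V_I$ also has a uniform positive lower bound on $Q$. The $F_I$ are therefore continuous there, and by Fubini's theorem they are the mixed derivatives of $F_\nu$.

Near an interior point of the support, the convex function $f_\nu^{-1/s}$ is finite and hence locally bounded. This gives the last assertion. □

## Appendix B: Verification of Example 2.9

Since $\|w\|_{C^{s-1}}\le C\varepsilon\lambda^{s-1}$, the first relation in (14) follows from Proposition 2.1.

For the second, use the chart and the point $a$ from the proof of Theorem 2.6, with $w_0=0$. Put $\theta(t)=\varepsilon\sin(\lambda t)$. If $\varepsilon\lambda$ is small enough, then $\|\theta'\|_\infty\le1$ and (A2) holds with a fixed $\gamma$.

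Fix a compact box $B\subset\{a<\xi<\bar y\}$ with nonempty interior, so that $\mu(B)>0$. Suppose that

$$Z(\nu)=Z_w,\qquad d_K(\mu,\nu)<2^{-s-1}\mu(B).$$

Then (6) holds and $\nu(B)\ge\mu(B)/2$. Carry out Step 2 of the proof of Proposition 2.4 with this $B$, with $y^0=\bar y$ and with $j=1$. (Continuity at $y^0$ was needed there only to find $B$.) The function $\beta$, the constant in (8) and the interval $T$ can then be chosen independently of $\nu$, $\varepsilon$ and $\lambda$. The same is true of the constant in Lemma 2.3.

Equip $BV^j(T)$ with the norm $\sum_{i<j}\|m^{(i)}\|_\infty+|m^{(j)}|(T)$. The norm of a product is bounded in terms of the norms of its factors. The norm of $1/m$ is bounded in terms of the norm of $m$ and a lower bound for $|m|$. Thus every stage of the induction based on (9) and (10) gives a uniform bound, and finally

$$\int_T|\theta^{(s-1)}(t)|\,dt\le C_1.$$

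The integrals of $|\sin\lambda t|$ and $|\cos\lambda t|$ over $T$ have a common lower bound $c_1>0$ for $\lambda\ge1$. Therefore $\varepsilon\lambda^{s-1}\le C_1/c_1$. Whenever $\varepsilon\lambda^{s-1}$ exceeds this value, we must have $\kappa(w)\ge2^{-s-1}\mu(B)$. This proves (14).
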